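# Convergence rates of high dimensional quadrature for dependent parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider maps on $U=[-1,1]^{\mathbb N}$ which are $(\boldsymbol b,\varepsilon)$-holomorphic on polydiscs, for a decreasing sequence $\boldsymbol b\in\ell^p$, $0<p<1$. For the uniform product measure, Smolyak quadrature integrates them with rate $2/p-1$. The factor two comes from the independence of the parameters, and we ask how much dependence it tolerates.

Suppose that the strong mixing coefficients of the parameters are $O(\exp(-ck^a))$ with $a>0$. We show that there are quadratures converging with every rate below
$$\sigma^*=\min\Big\{\frac2p-1,\ \frac1p-\frac12+a\Big(\frac1p-1\Big)\Big\},$$
and with the rate $2/p-1$ itself if $a>(2-p)/(2-2p)$. For each $a$ we construct a stationary measure with uniform marginals, $\psi$-mixing at this speed, for which no quadrature exceeds the rate $\sigma^*$ when $b_j=j^{-1/p+o(1)}$. In the worst case, exponential mixing thus costs exactly half an order. Functions of $\rho$-mixing Markov chains, by contrast, retain the rate $2/p-1$. For real valued integrands, randomized quadrature raises $\sigma^*$ by exactly $1/2$. All rates refer to the number of function values.

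Key words: quadrature, holomorphy, sparsity, mixing, Markov chains, lower bounds

## 1 Introduction

Let $\mu$ be a probability measure on $U=[-1,1]^{\mathbb N}$ and let $u$ map $U$ to a Banach space $X$. We study the approximation of
$$\int_U u(\boldsymbol y)\,\mathrm d\mu(\boldsymbol y)\tag{1.1}$$
from $N$ values of $u$. The integrand is assumed to be $(\boldsymbol b,\varepsilon)$-holomorphic with $\boldsymbol b\in\ell^p$, $0<p<1$, as are the solutions of many parametric operator equations [4, 5].

For the uniform product measure, higher order quasi Monte Carlo rules were shown in [6] to converge with rate $1/p$. Zech and Schwab [18] obtained the rate $2/p-1$ for Smolyak quadrature. They observed that a monomial $\boldsymbol y^{\boldsymbol\nu}$ has integral zero as soon as one exponent equals one. On the set $\mathcal F_2$ of the remaining multiindices, the Taylor coefficients are summable with exponent $p/2$ instead of $p$. Such improvements have since been obtained for Gaussian and ultraspherical product measures and for fully discrete schemes, see [7, 8] and the references there.

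All of these arguments use independence. A measure with a $(\boldsymbol b,\varepsilon)$-holomorphic density with respect to a product measure can be handled by absorbing the density into the integrand [13], or by a transport map [17]. This excludes simple models such as a dependent, stationary, ergodic Markov chain, whose law is singular to the product of its marginals. Polynomial methods for finitely many dependent variables are discussed in [12].

For dependent centered parameters, the integral of $\boldsymbol y^{\boldsymbol\nu}$ is still small if some $y_j$ occurs linearly and $j$ is far from the other active indices. It is therefore natural to ask *how fast the dependence must decay for the doubled rate to survive*. We are not aware of earlier work on this question.

Exponential decay turns out to be insufficient. If the strong mixing coefficients are $O(\exp(-ck^a))$, the best rate that can be guaranteed is
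$$\sigma^*(a):=\min\Big\{\frac2p-1,\ \frac1p-\frac12+a\Big(\frac1p-1\Big)\Big\}.\tag{1.2}$$
The table summarizes our results. Each rate is optimal over all measures of the given type and all decreasing $\boldsymbol b\in\ell^p$. In the second and third rows it is attained up to an arbitrarily small loss.

| Parameters | Rate | Upper bound |
|---|---|---|
| arbitrary, or polynomially mixing | $1/p-1/2$ | Prop. 3.3 |
| mixing like $\exp(-ck^a)$ | $\sigma^*(a)$ | Thm. 3.4 |
| exponentially mixing ($a=1$) | $2/p-3/2$ | Thm. 3.4 |
| $a>(2-p)/(2-2p)$, e.g. finite range | $2/p-1$ | Thm. 3.4 |
| functions of a $\rho$-mixing Markov chain | $2/p-1$ | Thm. 3.5 |

The upper bound in the first row follows from a standard argument and serves as a baseline. The last two rows each contain the rate of [18, Thm. 3.3] as a special case.

The lower bound is Thm. 4.3. Its measure is stationary, has uniform marginals, and satisfies the much stronger $\psi$-mixing condition at the prescribed speed. Hence (1.2) is the same for strong mixing and for $\psi$-mixing.

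The second exponent in (1.2) can be understood as follows. Put $r=1/p$ and choose one variable from each of $m$ consecutive blocks of length $g$. This gives $M=g^m$ monomials. Holomorphy on a *union* of polydiscs allows all of them to have coefficients of size about $m^m(mg)^{-rm}$. Mixing says little about their integrals as long as $g^a\le m$. At $g^a=m$ the coefficients have size $M^{-r-a(r-1)}$. Slightly fewer than $M$ nodes reproduce $M$ generic moments only to accuracy about $M^{-1/2}$, which leaves the error $M^{1/2-r-a(r-1)}$.

### 1.1 Outline

Section 2 proves a summability lemma for multiindices without isolated linear factors, and bounds the moments of dependent parameters. Section 3 contains the quadratures and the upper bounds. Section 4 proves the lower bound, and Section 5 treats randomized quadrature.

### 1.2 Notation and preliminaries

Let $\mathcal F$ be the set of finitely supported $\boldsymbol\nu\in\mathbb N_0^{\mathbb N}$. We write
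$$|\boldsymbol\nu|:=\sum_j\nu_j,\qquad c(\boldsymbol\nu):=\prod_j(\nu_j+1),\qquad \boldsymbol\nu^{>K}:=(\nu_{K+k})_{k\in\mathbb N}.$$
For finite $S\subset\mathbb N$ let $\boldsymbol y^S:=\prod_{j\in S}y_j$. The integrals of $\boldsymbol y^{\boldsymbol\nu}$ and $\boldsymbol y^S$ with respect to $\mu$ are denoted by $\mu_{\boldsymbol\nu}$ and $\mu_S$. Intervals of indices consist of integers. Throughout, $p\in(0,1)$ and $r:=1/p$.

The mixing coefficients of $\mu$ (see [2]) are
$$\alpha(k):=\sup|\mu(E\cap F)-\mu(E)\mu(F)|,\qquad \psi(k):=\sup\Big|\frac{\mu(E\cap F)}{\mu(E)\mu(F)}-1\Big|.$$
The suprema run over all $j$ and all events of positive probability, with $E$ determined by $(y_i)_{i\le j}$ and $F$ by $(y_i)_{i\ge j+k}$. Clearly $\alpha\le\psi$. If real random variables $f_1,f_2$ are bounded by one and are determined by these two groups of coordinates respectively, then [11, Thm. 17.2.1]
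$$|\operatorname{Cov}(f_1,f_2)|\le4\alpha(k).\tag{1.3}$$

## 2 Summability of Taylor coefficients and moments

### 2.1 $(\boldsymbol b,\varepsilon)$-holomorphy

Let $X\ne\{0\}$ be a Banach space with complexification $X_{\mathbb C}$. We use the class of [18, Assumption 2.1], normalized to have bound one.

**Assumption 2.1.** *The sequence $\boldsymbol b\in\ell^p$ is positive and nonincreasing, and $\varepsilon>0$. Let $O_{\boldsymbol b,\varepsilon}\subset\mathbb C^{\mathbb N}$ be the union of the closed polydiscs centered at $\boldsymbol0$ whose radii $\rho_j\ge1$ satisfy $\sum_jb_j(\rho_j-1)\le\varepsilon$. The map $u:U\to X$ has an $X_{\mathbb C}$-valued extension which is continuous and bounded by one on $O_{\boldsymbol b,\varepsilon}$, and holomorphic in each variable on an open superset.*

Denote the set of these maps by $\mathcal H=\mathcal H(\boldsymbol b,\varepsilon)$. A *quadrature* is a map $Qu=\sum_iw_iu(\boldsymbol y_i)$ with finitely many nodes $\boldsymbol y_i\in U$ and weights $w_i\in\mathbb R$. Set
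$$e_N(\mu):=\inf_{Q\text{ with at most }N\text{ nodes}}\ \sup_{u\in\mathcal H}\Big\|\int_Uu\,\mathrm d\mu-Qu\Big\|_X.$$
The class $\mathcal H$ is convex and symmetric. For $X=\mathbb R$, the theorem of Smolyak and Bakhvalov [1] therefore shows that $e_N(\mu)$ is also the minimal error of all deterministic algorithms using $N$ values, including adaptive and nonlinear ones.

Define $R:=1+\varepsilon/(2\|\boldsymbol b\|_{\ell^1})$, $A:=2R/\varepsilon$ and $B:=\|\boldsymbol b\|_{\ell^p}$. By monotonicity, $b_j\le Bj^{-r}$. Put $t_{\boldsymbol0}:=1$ and
$$t_{\boldsymbol\nu}:=R^{-m}\prod_j\min\{1,Amb_j\}^{\nu_j},\qquad m=|\boldsymbol\nu|\ge1.\tag{2.1}$$
For $u\in\mathcal H$, the Taylor series $\sum_{\boldsymbol\nu}u_{\boldsymbol\nu}\boldsymbol y^{\boldsymbol\nu}$ converges to $u$ absolutely and uniformly on $U$ [18, Thm. 2.11]. We need the following version of the estimates in [5, 18].

**Lemma 2.2.** *For $u\in\mathcal H$ we have $\|u_{\boldsymbol\nu}\|_X\le t_{\boldsymbol\nu}$. Moreover $\Sigma_0:=\sum_{\boldsymbol\nu}c(\boldsymbol\nu)t_{\boldsymbol\nu}^p<\infty$.*

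*Proof.* Take $\rho_j=R\max\{1,(Amb_j)^{-1}\}$ on $\operatorname{supp}\boldsymbol\nu$ and $\rho_j=1$ elsewhere. Then
$$\sum_jb_j(\rho_j-1)\le(R-1)\|\boldsymbol b\|_{\ell^1}+R/A=\varepsilon,$$
and Cauchy's estimate gives the first claim.

Let $K=\lceil4(ABm)^p\rceil$, so that $(Amb_j)^p\le1/4$ for $j>K$. For $|\boldsymbol\nu|=m$ we have $c(\boldsymbol\nu)\le(m+1)^K\prod_{j>K}2^{\nu_j}$, and there are at most $(m+1)^K$ choices of $\nu_1,\dots,\nu_K$. Hence
$$\sum_{|\boldsymbol\nu|=m}c(\boldsymbol\nu)t_{\boldsymbol\nu}^p\le R^{-pm}(m+1)^{2K}\prod_{j>K}\frac1{1-2(Amb_j)^p}\le R^{-pm}(m+1)^{2K}\mathrm e^{4(ABm)^p}.$$
This is summable in $m$, because $R>1$ and $p<1$. □

### 2.2 Summability over clustered multiindices

For $\boldsymbol\kappa\in\mathcal F$, measure how isolated its linear factors are by
$$d(\boldsymbol\kappa):=\max_{\{k:\,\kappa_k=1\}}\operatorname{dist}\big(k,\ \{0\}\cup(\operatorname{supp}\boldsymbol\kappa\setminus\{k\})\big),$$
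where $\max\emptyset:=0$. The set $\mathcal F_2$ of [18] is exactly $\{\boldsymbol\kappa:d(\boldsymbol\kappa)=0\}$.

Let $l=|\boldsymbol\kappa|$, let $k_1\le\dots\le k_l$ list each index $k$ exactly $\kappa_k$ times, and put $k_0:=0$. A *linking* of $\boldsymbol\kappa$ is a set $E\subseteq\{1,\dots,l\}$ such that

(a) $i\in E$ whenever $k_i=k_{i-1}$,

(b) for each $i\in\{1,\dots,l\}$, at least one of $i$ and $i+1$ belongs to $E$.

For $w:\mathbb N_0\to[0,\infty)$ set
$$W_w(\boldsymbol\kappa):=\sum_{E\text{ linking of }\boldsymbol\kappa}\ \prod_{i\in E}w(k_i-k_{i-1}).$$
The next lemma takes the place of [18, Lemma 2.4].

**Lemma 2.3.** *Let $z_1\ge z_2\ge\dots\ge0$ and $V:=\sum_{d\ge0}w(d)<\infty$, with $Vz_1\le1/2$. Then*
$$\sum_{\boldsymbol\kappa\in\mathcal F}W_w(\boldsymbol\kappa)\boldsymbol z^{\boldsymbol\kappa}\le2\exp\Big(2V\sum_kz_k^2\Big).\tag{2.2}$$
*In particular, for $d\in\mathbb N_0$ and any such sequence with $(d+1)z_1\le1/2$,*
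$$\sum_{\{\boldsymbol\kappa:\,d(\boldsymbol\kappa)\le d\}}\boldsymbol z^{\boldsymbol\kappa}\le2\exp\Big(2(d+1)\sum_kz_k^2\Big).\tag{2.3}$$

*Proof.* Given $(\boldsymbol\kappa,E)$, cut the list $k_0,\dots,k_l$ between $k_{i-1}$ and $k_i$ for every $i\notin E$. This produces one chain starting at $0$, and possibly further chains. By (b), each further chain has at least two entries. By (a), their first entries are distinct. The chains determine $(\boldsymbol\kappa,E)$, and the summand factorizes over them.

The possible chains starting at $0$ have total weight at most $\sum_{n\ge0}(Vz_1)^n\le2$. Those starting at $k\ge1$ have total weight at most $z_k\sum_{n\ge1}(Vz_k)^n\le2Vz_k^2$. The sum in (2.2) is thus at most $2\prod_k(1+2Vz_k^2)$.

If $d(\boldsymbol\kappa)\le d$, then $\{i:k_i-k_{i-1}\le d\}$ is a linking. Taking for $w$ the indicator of $\{0,\dots,d\}$ gives (2.3). □

### 2.3 Moments of dependent parameters

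**Assumption 2.4.** *The measure $\mu$ is the law of $(f_j(\xi_j))_{j\in\mathbb N}$, where $(\xi_j)$ is a Markov chain, not necessarily homogeneous, and the $f_j$ are measurable with values in $[-1,1]$. Let $\varrho(d)$ be the supremum over $j$ of the maximal correlation of $\xi_j$ and $\xi_{j+d}$, with $\varrho(0):=1$. We assume $\varrho(d_0)<1$ for some $d_0$.*

Examples are independent sequences, and coordinatewise transforms of a stationary Gaussian autoregression of order one.

For $i\le j$ let $\mathsf P_{ij}:L^2(\xi_j)\to L^2(\xi_i)$ be the conditional expectation, and write $\mathsf P_{ij}=\Pi+\mathsf R_{ij}$, where $\Pi$ is the expectation. The norm of $\mathsf R_{ij}$ is the maximal correlation of $\xi_i$ and $\xi_j$. Since $\mathsf R_{ik}=\mathsf R_{ij}\mathsf R_{jk}$, Assumption 2.4 implies that $\varrho$ decays exponentially.

In the next lemma we suppose that, for some $J\in\mathbb N$,
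$$\int_Uy_j\,\mathrm d\mu=0\qquad\text{for all }j>J.\tag{2.4}$$
Lemma 3.1 will show that this is no restriction.

**Lemma 2.5.** *Let (2.4) hold.*

*(i) If $d=d(\boldsymbol\nu^{>J})\ge1$, then $|\mu_{\boldsymbol\nu}|\le8\alpha(d)$.*

*(ii) Under Assumption 2.4, $|\mu_{\boldsymbol\nu}|\le W_\varrho(\boldsymbol\nu^{>K})$ for every $K\ge J$.*

*Proof.* (i) For some $j\ge J+d$ we have $\boldsymbol y^{\boldsymbol\nu}=Fy_jG$, with monomials $F$ in $(y_i)_{i\le j-d}$ and $G$ in $(y_i)_{i\ge j+d}$. By (2.4),
$$\mu_{\boldsymbol\nu}=\operatorname{Cov}(Fy_j,G)+\operatorname{Cov}(F,y_j)\,\mathbb EG.$$
Now apply (1.3).

(ii) Let $k_0,\dots,k_l$ be the list of $\boldsymbol\nu^{>K}$ and put $j_i:=K+k_i$. Let $\mathsf M_j$ be multiplication by $f_j$, and let $F:=\mathbb E[\prod_{j\le K}y_j^{\nu_j}\mid\xi_K]$. The Markov property gives
$$\mu_{\boldsymbol\nu}=\big\langle F,\ \mathsf P_{j_0j_1}\mathsf M_{j_1}\cdots\mathsf P_{j_{l-1}j_l}\mathsf M_{j_l}1\big\rangle_{L^2(\xi_K)}.$$
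Factors with $j_{i-1}=j_i$ are identities. In all others insert $\mathsf P=\Pi+\mathsf R$, and expand. For each resulting term let $E$ be the set of positions not carrying $\Pi$. It satisfies (a). Since $\Pi\mathsf M_j\Pi=0$ and $\Pi\mathsf M_j1=0$ for $j>J$, the term vanishes unless $E$ also satisfies (b). In that case its modulus is at most $\prod_{i\in E}\varrho(k_i-k_{i-1})$. □

## 3 Quadrature

In this section we may replace $X$ by $X_{\mathbb C}$. None of the quadratures depends on $X$.

### 3.1 Quadrature on cells

Call a node *inner* for $\mu$ if it has the form $(\tau_jx_j)_j$ with $\boldsymbol x\in\operatorname{supp}\mu$ and $\tau_j\in[0,1]$.

Choose $J$ with $\sum_{j>J}b_j\le\varepsilon/4$, and let $\bar y_j:=\int y_j\,\mathrm d\mu$. Define $\Phi(\boldsymbol x)_j:=x_j$ for $j\le J$ and $\Phi(\boldsymbol x)_j:=\bar y_j+2x_j$ for $j>J$.

**Lemma 3.1.** *The image $\tilde\mu$ of $\mu$ under $\Phi^{-1}$ is a measure on $U$ satisfying (2.4). It has the same mixing coefficients as $\mu$, and satisfies Assumption 2.4 if $\mu$ does. If $u\in\mathcal H(\boldsymbol b,\varepsilon)$, then $u\circ\Phi\in\mathcal H(\boldsymbol b,\varepsilon/4)$. Finally, $\Phi$ maps inner nodes for $\tilde\mu$ into $U$.*

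*Proof.* The claims on $\tilde\mu$ hold because $\Phi$ acts coordinatewise and $|y_j-\bar y_j|\le2$. If $|x_j|\le\rho_j$ and $j>J$, then $|\Phi(\boldsymbol x)_j|-1\le2(\rho_j-1)+2$. By the choice of $J$, this gives $\Phi(O_{\boldsymbol b,\varepsilon/4})\subseteq O_{\boldsymbol b,\varepsilon}$. For an inner node $(\tau_jx_j)_j$, the $j$th coordinate of its image lies between $\Phi(\boldsymbol0)_j$ and $\Phi(\boldsymbol x)_j$, hence in $[-1,1]$. □

As long as we use inner nodes, we may thus assume (2.4).

Let $\mathcal P$ be a partition of $\mathbb N$ into finite blocks, and let $(\kappa_P)_{P\in\mathcal P}$ be a finitely supported family in $\mathbb N_0$. The associated *cell* is
$$\Gamma:=\Big\{\boldsymbol\nu\in\mathcal F:\ \sum_{j\in P}\nu_j=\kappa_P\ \text{ for all }P\in\mathcal P\Big\}.$$
We set
$$c(\Gamma):=\prod_P(\kappa_P+1),\qquad t(\Gamma):=\sum_{\boldsymbol\nu\in\Gamma}t_{\boldsymbol\nu},\qquad u_\Gamma(\boldsymbol x):=\sum_{\boldsymbol\nu\in\Gamma}u_{\boldsymbol\nu}\boldsymbol x^{\boldsymbol\nu}.$$
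Each $\{\boldsymbol\nu\}$ is a cell for the partition into singletons, with $c(\{\boldsymbol\nu\})=c(\boldsymbol\nu)$.

However many monomials a cell contains, *one value $u_\Gamma(\boldsymbol x)$, $\boldsymbol x\in U$, can be obtained to any accuracy from $c(\Gamma)$ values of $u$, uniformly over $\mathcal H$.* To see this, let $\boldsymbol x_P$ agree with $\boldsymbol x$ on $P$ and vanish elsewhere. Then $u_\Gamma(\boldsymbol x)$ is the coefficient of $\prod_P\tau_P^{\kappa_P}$ in the function
$$\boldsymbol\tau\mapsto u\Big(\sum_{\{P:\,\kappa_P>0\}}\tau_P\boldsymbol x_P\Big),$$
which is holomorphic and bounded by one on the unit polydisc. By Cauchy's estimates, its divided difference on the grid $\prod_P\{0,\delta,\dots,\kappa_P\delta\}$ tends to this coefficient as $\delta\to0$, uniformly over $\mathcal H$. If $\boldsymbol x\in\operatorname{supp}\mu$ and $\delta$ is small, all these nodes are inner.

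**Proposition 3.2.** *Let $\sigma\ge1/2$ and $s:=1/(\sigma+1)$. Let $\mathcal F$ be the disjoint union of a family $\mathcal C$ of cells, possibly belonging to different partitions, and a set $\mathcal D$. Suppose that*
$$\Sigma:=\sum_{\Gamma\in\mathcal C}c(\Gamma)\big(|\Gamma|^{\sigma-1/2}t(\Gamma)\big)^s+\sum_{\boldsymbol\nu\in\mathcal D}c(\boldsymbol\nu)\big(t_{\boldsymbol\nu}|\mu_{\boldsymbol\nu}|\big)^s<\infty.\tag{3.1}$$
*Then for every $N$ there is a quadrature with at most $N$ inner nodes whose error on $\mathcal H$ is at most $2\Sigma^{\sigma+1}N^{-\sigma}$.*

*Proof.* Put $T_\Gamma:=|\Gamma|^{\sigma-1/2}t(\Gamma)$ for $\Gamma\in\mathcal C$. Regard each $\boldsymbol\nu\in\mathcal D$ as a cell with $T_{\{\boldsymbol\nu\}}:=t_{\boldsymbol\nu}|\mu_{\boldsymbol\nu}|$. Cells with $T_\Gamma=0$ do not contribute to (1.1) and are discarded.

We claim that for each $\Gamma$ and $n\ge0$ there is a quadrature $q$ with at most $n$ nodes in $\operatorname{supp}\mu$ such that
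$$\sum_{\boldsymbol\nu\in\Gamma}t_{\boldsymbol\nu}|\mu_{\boldsymbol\nu}-q(\boldsymbol y^{\boldsymbol\nu})|\le\sqrt2\,T_\Gamma(n+1)^{-\sigma}.\tag{3.2}$$

- For $n=0$ take $q=0$.
- For $n\ge|\Gamma|$ the left-hand side can be made zero, since $(\mu_{\boldsymbol\nu})_{\boldsymbol\nu\in\Gamma}$ lies in the span of the vectors $(\boldsymbol x^{\boldsymbol\nu})_{\boldsymbol\nu\in\Gamma}$, $\boldsymbol x\in\operatorname{supp}\mu$.
- For $1\le n<|\Gamma|$, let $q$ be the average over $n$ independent samples from $\mu$. The left-hand side has expectation at most $t(\Gamma)n^{-1/2}\le\sqrt2\,t(\Gamma)|\Gamma|^{\sigma-1/2}(n+1)^{-\sigma}$, so some realization satisfies (3.2).

Let $\zeta_\Gamma:=NT_\Gamma^s/\Sigma$, and let $q_\Gamma$ satisfy (3.2) with $n=\lfloor\zeta_\Gamma\rfloor$. Then $\sum_\Gamma c(\Gamma)\zeta_\Gamma=N$. Since $1-s\sigma=s$,
$$\Big\|\int_Uu\,\mathrm d\mu-\sum_\Gamma q_\Gamma(u_\Gamma)\Big\|_X\le\sqrt2\sum_\Gamma T_\Gamma\zeta_\Gamma^{-\sigma}\le\sqrt2\,\Sigma^{\sigma+1}N^{-\sigma}.$$
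It remains to replace the finitely many values of the $u_\Gamma$ by sufficiently accurate divided differences. □

For comparison we record what holds without any assumption on $\mu$. The argument is the familiar one of treating a main part exactly and the remainder by an empirical average, as used for kernel quadrature in [9].

**Proposition 3.3.** *Every probability measure on $U$ satisfies $e_{2N}(\mu)\le\Sigma_0^{\,r}N^{-(r-1/2)}$.*

*Proof.* Let $\Lambda:=\{\boldsymbol\nu:t_{\boldsymbol\nu}^p\ge\Sigma_0/N\}$. Then $\sum_{\boldsymbol\nu\in\Lambda}c(\boldsymbol\nu)\le N$ and $\sum_{\boldsymbol\nu\notin\Lambda}t_{\boldsymbol\nu}\le\Sigma_0^{\,r}N^{1-r}$. As above, some $N$-point average $q$ satisfies
$$\sum_{\boldsymbol\nu\notin\Lambda}t_{\boldsymbol\nu}|\mu_{\boldsymbol\nu}-q(\boldsymbol y^{\boldsymbol\nu})|\le\Sigma_0^{\,r}N^{1/2-r}.$$
This bounds the error of $q(u)+\sum_{\boldsymbol\nu\in\Lambda}(\mu_{\boldsymbol\nu}-q(\boldsymbol y^{\boldsymbol\nu}))u_{\boldsymbol\nu}$. Each $u_{\boldsymbol\nu}=u_{\{\boldsymbol\nu\}}(1,1,\dots)$ is a uniform limit of divided differences with $c(\boldsymbol\nu)$ nodes. □

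### 3.2 Convergence for mixing parameters

**Theorem 3.4.** *Let $\boldsymbol b$ and $\varepsilon$ be as in Assumption 2.1. Let $\alpha(k)\le C_\alpha\exp(-c_\alpha k^a)$ for all $k$, with $a,c_\alpha>0$. If*
$$\sigma\le\frac2p-1\qquad\text{and}\qquad\sigma<\frac1p-\frac12+a\Big(\frac1p-1\Big),$$
*then $e_N(\mu)\le CN^{-\sigma}$ for all $N\in\mathbb N$. The constant $C$ depends on $\mu$ only through $a$, $c_\alpha$ and $C_\alpha$.*

*Proof.* We may assume $\sigma\ge r-1/2$ and, by Lemma 3.1, that (2.4) holds. We verify (3.1).

Put $\beta:=\sigma+1/2-r$, so that $0\le\beta<a(r-1)$. Choose $\lambda>1/a$ with $\lambda\beta<r-1$. Then
$$\vartheta:=p(1+\lambda\beta)<1\qquad\text{and}\qquad2s\ge p.$$

*1st Step: The cells.* For each degree $m\ge1$ let $g$ be the power of two with $m^\lambda\le g<2m^\lambda$. Set
$$K:=\lceil K_0(mg^\beta)^p\rceil=O(m^\vartheta),$$
where the constant $K_0\ge J$ is fixed below. Partition $\mathbb N$ into

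- *head blocks* $\{1\},\dots,\{K\}$;
- *middle blocks*, obtained by cutting $(hK,2hK]$ into $K$ intervals of length $h$, for each power of two $1\le h<g$;
- *tail blocks* $P_i:=((K+i-1)g,(K+i)g]$, $i\in\mathbb N$.

A cell of this partition with total degree $m$ is put into $\mathcal C$ if $d((\kappa_{P_i})_{i\in\mathbb N})\le1$. All other multiindices of degree $m$ are put into $\mathcal D$. Finally, $\{\boldsymbol0\}$ is put into $\mathcal C$.

*2nd Step: The sum over $\mathcal C$.* Every middle or tail block has the form $P=(kh,(k+1)h]$ with $k\ge K$ and $h\le g$. Define
$$x_P:=h^{\sigma+1/2}Amb_{kh},\qquad z_P:=2x_P^s.$$
Then $x_P\le ABmh^\beta K^{-r}\le ABK_0^{-r}$. We fix $K_0$, independently of $m$, so large that $z_P\le1/4$. In particular $x_P\le1$.

A cell of degree $m$ has at most $\prod_P|P|^{\kappa_P}$ elements. With (2.1) and $\kappa_P+1\le2^{\kappa_P}$, this yields
$$c(\Gamma)\big(|\Gamma|^{\sigma-1/2}t(\Gamma)\big)^s\le R^{-sm}(m+1)^K\prod_{P\text{ middle or tail}}z_P^{\kappa_P}.\tag{3.3}$$

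We sum (3.3) over the cells of degree $m$ in $\mathcal C$. There are at most $(m+1)^K$ choices on the head. Each of the $K\log_2g$ middle blocks contributes a factor of at most $4/3$. On the tail, $z_{P_i}$ is nonincreasing in $i$. Using $2s\ge p$ and $g\sum_{k\ge1}b_{kg}^p\le B^p$, we get
$$\sum_iz_{P_i}^2\le4\sum_ix_{P_i}^p\le4\big(Amg^{\sigma+1/2}\big)^p\frac{B^p}g=4(ABmg^\beta)^p.$$
By (2.3) with $d=1$, the total contribution of degree $m$ is at most
$$R^{-sm}(m+1)^{2K}(4/3)^{K\log_2g}\cdot2\exp\big(16(ABmg^\beta)^p\big)=R^{-sm}\exp\big(O(m^\vartheta\log(m+1))\big).$$
This is summable in $m$, since $\vartheta<1$.

*3rd Step: The sum over $\mathcal D$.* Let $\boldsymbol\nu\in\mathcal D$ have degree $m$. Then some tail block $P_i$ with $i\ge2$ carries degree one, while $P_{i-1}$ and $P_{i+1}$ carry degree zero. Consequently
$$d:=d(\boldsymbol\nu^{>J})>g\ge m^\lambda,$$
and $|\mu_{\boldsymbol\nu}|\le8\alpha(d)$ by Lemma 2.5 (i).

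Fix $m$ and $d$, and put $z_k:=(b_{J+k}/B)^s/(2d+2)$. Then $(d+1)z_1\le1/2$ and $\sum_kz_k^2\le(2d+2)^{-2}$, so the right-hand side of (2.3) is at most $4$. Using $c(\boldsymbol\nu)\le2^m$ and (2.1), we obtain
$$\sum_{\substack{|\boldsymbol\nu|=m\\ d(\boldsymbol\nu^{>J})=d}}c(\boldsymbol\nu)t_{\boldsymbol\nu}^s\le4\cdot2^m(m+1)^J\big((2d+2)(1+ABm)^s\big)^m\le(Cmd)^m.$$
The second sum in (3.1) is therefore at most
$$\sum_{d\ge2}(8\alpha(d))^s\sum_{1\le m<d^{1/\lambda}}(Cmd)^m\le C\sum_{d\ge2}\exp\big(-sc_\alpha d^a+Cd^{1/\lambda}\log d\big).$$
This is finite because $1/\lambda<a$. Prop. 3.2 concludes the proof. □

### 3.3 Convergence for Markov parameters

For exponentially mixing parameters, Thm. 3.4 gives the rates below $2/p-3/2$. A Markov chain does better, because every isolated variable contributes to the decay of a moment. Lemma 2.5 (i) uses only the most isolated one.

**Theorem 3.5.** *Let $\boldsymbol b$ and $\varepsilon$ be as in Assumption 2.1, and let $\mu$ satisfy Assumption 2.4. Then $e_N(\mu)\le CN^{-(2/p-1)}$ for all $N\in\mathbb N$.*

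*Proof.* We may assume (2.4). We verify (3.1) with $s=p/2$, $\mathcal C=\emptyset$ and $\mathcal D=\mathcal F$. Put $w:=\varrho^s$, so that $V=\sum_dw(d)<\infty$. For $m\ge1$ let
$$K:=\max\{J,\lceil16V^2(ABm)^p\rceil\},\qquad z_k:=2(Amb_{K+k})^s.$$
Then $Vz_1\le1/2$ and $\sum_kz_k^2\le4(ABm)^p$. Since $s\le1$, Lemma 2.5 (ii) gives $|\mu_{\boldsymbol\nu}|^s\le W_w(\boldsymbol\nu^{>K})$. Treating the first $K$ coordinates as in Lemma 2.2 and applying (2.2), we find
$$\sum_{|\boldsymbol\nu|=m}c(\boldsymbol\nu)(t_{\boldsymbol\nu}|\mu_{\boldsymbol\nu}|)^s\le2R^{-sm}(m+1)^{2K}\exp\big(8V(ABm)^p\big).$$
As $K=O(m^p)$, this is summable in $m$. □

## 4 Lower bounds

For integers $m,g\ge2$ put $n:=mg+2$ and $M:=g^m$. Partition $\{1,\dots,n\}$ into consecutive intervals $G_0,\dots,G_{m+1}$, where $G_0=\{1\}$, $G_{m+1}=\{n\}$, and the others have length $g$. Let $\mathcal S$ be the family of sets containing exactly one element of each $G_i$. Then $|\mathcal S|=M$, and each member of $\mathcal S$ has $m+2$ elements.

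### 4.1 Moments which no small quadrature reproduces

We use Warren's theorem [16]: $M$ real polynomials of degree at most $D$ in $k\le M$ variables realize at most $(4\mathrm eDM/k)^k$ sign vectors in $\{-1,1\}^M$. Its use for lower bounds in nonlinear approximation also goes back to [16].

The bound remains valid if the value zero is given the sign $-1$. Indeed, choose one point for each such sign vector, and subtract from all polynomials a positive constant smaller than all their positive values at these points.

**Lemma 4.1.** *There is an absolute constant $n_0$ with the following property. If $n\ge n_0$, then for any real numbers $(\gamma_S)_{S\in\mathcal S}$ there are signs $\varsigma_S\in\{-1,1\}$ such that*

*(i) $|\sum_S\varsigma_S\boldsymbol x^S|\le2\sqrt{Mn}$ for all $\boldsymbol x\in\{-1,1\}^n$;*

*(ii) every quadrature $Q$ with at most $M/(n+1)^2$ nodes satisfies $\varsigma_S(Q\boldsymbol y^S-\gamma_S)\le0$ for at least $M/4$ sets $S\in\mathcal S$.*

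*Proof.* Choose the signs independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $2^{n+1}\mathrm e^{-2n}<1/2$.

The numbers $Q\boldsymbol y^S-\gamma_S$ are polynomials of degree at most $m+3\le n+1$ in the weights and the first $n$ coordinates of the nodes. These are at most $M/(n+1)$ variables. For large $n$, the number of their sign vectors is thus at most
$$\big(4\mathrm e(n+1)^2\big)^{M/(n+1)}\le\mathrm e^{M/16}.$$
The random signs differ from a given sign vector in fewer than $M/4$ places with probability at most $\mathrm e^{-M/8}$. So (ii) fails with probability at most $\mathrm e^{-M/16}$. This is less than $1/2$ for large $n$, since $M\ge n-2$. □

### 4.2 A stationary sequence with prescribed moments

We next realize these signs as moments of a stationary sequence. Although each set in $\mathcal S$ spans $n$ sites, the range of dependence will be less than $2g$. The construction adapts Shearer's measure [14], and the positivity proof is the induction familiar from the Lovász local lemma, cp. [10].

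**Lemma 4.2.** *Let $H(\boldsymbol x):=\eta\sum_{S\in\mathcal S}\varsigma_S\boldsymbol x^S$ satisfy $|H|\le\delta\le1/(\mathrm en)$ on $\{-1,1\}^n$. Then there is a stationary sequence $(x_j)_{j\in\mathbb N}$ of random signs such that*

*(i) $\mathbb E\boldsymbol x^T=0$ whenever $0<|T|<m+2$, and $\mathbb E\boldsymbol x^S=\eta\varsigma_S$ for $S\in\mathcal S$;*

*(ii) $\psi(k)\le4n\delta$ for all $k\ge1$, and $\psi(k)=0$ for $k\ge2g$.*

*Proof.* A *window* is an interval $\Delta$ of length $n$. Let $H_\Delta$ be $H$ evaluated at $(x_j)_{j\in\Delta}$. For a finite interval $I$ define
$$Z_I:=\sum_{\mathcal W}\ \prod_{\Delta\in\mathcal W}H_\Delta,$$
where $\mathcal W$ runs over all families of pairwise disjoint windows in $I$, including the empty family.

*1st Step: Existence.* Let $I'$ arise from $I$ by removing an endpoint. We show by induction on $|I|$ that
$$Z_I\ge(1-1/n)Z_{I'}>0.\tag{4.1}$$
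If $|I|<n$, then $Z_I=Z_{I'}=1$. Otherwise let $\Delta\subseteq I$ be the window containing the removed endpoint. Then
$$Z_I=Z_{I'}+H_\Delta Z_{I\setminus\Delta}.\tag{4.2}$$
By induction, $0<Z_{I\setminus\Delta}\le(1-1/n)^{1-n}Z_{I'}\le\mathrm eZ_{I'}$. Together with $\mathrm e\delta\le1/n$, this proves (4.1).

The polynomial $H_\Delta$ is odd in the variable at either endpoint of $\Delta$. Averaging (4.2) over the removed variable therefore gives $Z_{I'}$. Hence the $Z_I$ form a consistent, translation invariant family of probability densities with respect to uniform signs. They define a stationary sequence.

*2nd Step: Moments.* The moment $\mathbb E\boldsymbol x^T$ is the coefficient of $\boldsymbol x^T$ in the multilinear polynomial $Z_I$, for any $I\supseteq T$. A family of $k$ windows contributes only monomials of degree $k(m+2)$. For $S\in\mathcal S$, the monomial $\boldsymbol x^S$ arises only from the single window $\{1,\dots,n\}$. This proves (i).

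*3rd Step: Mixing.* For adjacent intervals $I_-$ and $I_+$,
$$Z_{I_-\cup I_+}=Z_{I_-}Z_{I_+}+\sum_\Delta H_\Delta Z_{I_-\setminus\Delta}Z_{I_+\setminus\Delta},$$
where $\Delta$ runs over the fewer than $n$ windows in $I_-\cup I_+$ which meet both intervals. By (4.1), each summand has modulus at most
$$\delta(1-1/n)^{-n}Z_{I_-}Z_{I_+}\le4\delta Z_{I_-}Z_{I_+}.$$
Thus $\psi(k)\le\psi(1)\le4n\delta$.

Now let $I_-$ and $I_+$ be separated by a gap of at least $2g-1$ sites, and let $I$ be the interval they span. A window meeting the gap either has an endpoint in the gap or contains the gap in its interior. In both cases the gap contains one of the intervals $G_i$, translated along with the window. So every monomial of $H_\Delta$ contains a variable from the gap. Averaging $Z_I$ over the gap therefore removes all families with such a window, and leaves $Z_{I_-}Z_{I_+}$. Hence $\psi(k)=0$ for $k\ge2g$. □

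### 4.3 Optimality of the rates

Put $\phi_a(k):=\exp(-k^a)$ for $a>0$, and $\phi_0(k):=\exp(-\log^2k)$. The latter decays faster than any power of $k$.

**Theorem 4.3.** *Let $a\ge0$. There is a stationary measure $\mu$ on $U$ whose coordinates are uniformly distributed and pairwise independent, and which satisfies $\psi(k)\le\phi_a(k)$ for all $k$, such that the following holds. For all $p$, $\boldsymbol b$ and $\varepsilon$ as in Assumption 2.1 with $\log b_j/\log j\to-1/p$,*
$$e_N(\mu)=N^{-\sigma^*(a)+o(1)}\qquad\text{as }N\to\infty.$$

An example of such a sequence is $b_j=(j\log^2(j+1))^{-1/p}$.

*Proof.* The upper bound follows from Thm. 3.4 for $a>0$, and from Prop. 3.3 for $a=0$. We construct $\mu$ and prove the lower bound.

*1st Step: The measure.* For $\ell\in\mathbb N$ let $m_\ell:=\lceil\exp\sqrt{\ell+\ell_0}\,\rceil$. Here $\ell_0$ is so large that $m_\ell$ is strictly increasing and $m_\ell\ge\max\{2,\ell,n_0\}$. Set
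$$g_\ell:=\lceil m_\ell^{1/a}\rceil\quad\text{if }a>0,\qquad g_\ell:=\lceil\exp\sqrt{m_\ell}\,\rceil\quad\text{if }a=0.$$
Let $n_\ell$, $M_\ell$ and $\mathcal S_\ell$ be the corresponding objects, and put
$$\pi_\ell:=\frac1{\ell(\ell+1)},\qquad\delta_\ell:=\frac{2^{-\ell}\phi_a(2g_\ell)}{8n_\ell},\qquad\eta_\ell:=\frac{\delta_\ell}{2\sqrt{M_\ell n_\ell}}.$$
For any signs on $\mathcal S_\ell$ satisfying Lemma 4.1 (i), Lemma 4.2 with $\eta_\ell,\delta_\ell$ yields a sequence $\boldsymbol x^{(\ell)}$. The signs will be chosen in the next step.

Let $v_j$ be uniform on $[0,1]$, and let $L_j$ be labels with $\mathbb P(L_j=\ell)=\pi_\ell$. Take all the sequences $\boldsymbol x^{(\ell)}$ and all the variables $v_j,L_j$ independent. Define $\mu$ as the law of
$$y_j:=v_j\,x_j^{(L_j)},\qquad j\in\mathbb N.$$
This sequence is stationary. By Lemma 4.2 (i), any $m_1+1$ of its coordinates are independent and uniform on $[-1,1]$.

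By Lemma 4.2 (ii), the coefficients of $\boldsymbol x^{(\ell)}$ satisfy $\psi_\ell(k)\le2^{-\ell-1}\phi_a(k)$. The joint law of the past and future of $\boldsymbol x^{(\ell)}$ at distance $k$ has a density within $\psi_\ell(k)$ of one, relative to the product of its marginals. By independence these densities multiply. Therefore
$$\psi(k)\le\prod_\ell(1+\psi_\ell(k))-1\le\mathrm e^{\phi_a(k)/2}-1\le\phi_a(k).$$

*2nd Step: The signs.* Let $S\in\mathcal S_\ell$, and compute $\mu_S$ by conditioning on $(L_j)_{j\in S}$. By Lemma 4.2 (i), a labelling contributes zero if it uses a label larger than $\ell$, or if it uses $\ell$ on a nonempty proper subset of $S$. Hence
$$\mu_S=\omega_\ell\varsigma_S+\gamma_S,\qquad\omega_\ell:=(\pi_\ell/2)^{m_\ell+2}\eta_\ell,$$
where $\gamma_S$ depends only on the signs at levels below $\ell$. We can thus choose the signs level by level, applying Lemma 4.1 to these $\gamma_S$.

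Put $N_\ell:=\lfloor M_\ell/(n_\ell+1)^2\rfloor$. By Lemma 4.1 (ii), every quadrature with at most $N_\ell$ nodes satisfies
$$|\mu_S-Q\boldsymbol y^S|\ge\omega_\ell\qquad\text{for at least }M_\ell/4\text{ sets }S\in\mathcal S_\ell.\tag{4.3}$$

*3rd Step: Integrands of high degree.* It suffices to give real valued integrands, since they can be multiplied by a unit vector of $X$. Let $D:=\|\boldsymbol b\|_{\ell^1}+\varepsilon$. For every $k$,
$$\sum_{j\le k}|z_j|\le D/b_k\qquad\text{for all }\boldsymbol z\in O_{\boldsymbol b,\varepsilon}.\tag{4.4}$$
We drop the index $\ell$. By the inequality of arithmetic and geometric means, on $O_{\boldsymbol b,\varepsilon}$,
$$\sum_{S\in\mathcal S}|\boldsymbol z^S|=\prod_{i=0}^{m+1}\sum_{j\in G_i}|z_j|\le\Big(\frac D{(m+2)b_n}\Big)^{m+2}=:\frac1\chi.$$
Thus $\chi\sum_S\pm\boldsymbol y^S$ belongs to $\mathcal H$ for every choice of signs. Taking the signs of $\mu_S-Q\boldsymbol y^S$ and using (4.3), we get
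$$e_{N_\ell}(\mu)\ge\chi\omega M/4.$$

As $\ell\to\infty$ we have $g\to\infty$ and
$$\frac{\log m}{\log g}\to a,\qquad\frac{\log n}{\log g}\to1+a,\qquad\log\frac1{\pi_\ell}=O(\log\log m)=o(\log g),\qquad\log\frac1\delta=O(m).$$
Since $\log M=m\log g$, it follows that
$$\omega=M^{-1/2+o(1)},\qquad\chi=M^{a-r(1+a)+o(1)},\qquad N_\ell=M^{1+o(1)}.\tag{4.5}$$
Moreover $m_{\ell+1}/m_\ell\to1$, and hence $\log M_{\ell+1}/\log M_\ell\to1$. Given $N$, we use the first $\ell$ with $N_\ell\ge N$, for which $M_\ell=N^{1+o(1)}$. This gives
$$e_N(\mu)\ge N^{-(r-1/2+a(r-1))+o(1)}.$$

*4th Step: Quadratic integrands.* We use the classical rank argument, cp. [15]. Given $N$ nodes, restrict them to the first $2N$ coordinates. Let $(\Pi_{ij})$ be the orthogonal projection of $\mathbb R^{2N}$ onto the orthogonal complement of their span. By (4.4),
$$u(\boldsymbol y):=(b_{2N}/D)^2\sum_{i,j\le2N}\Pi_{ij}y_iy_j$$
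belongs to $\mathcal H$. It vanishes at all nodes. The coordinates are centered and uncorrelated with variance $1/3$, and the projection has trace at least $N$. Therefore
$$e_N(\mu)\ge\frac{Nb_{2N}^2}{3D^2}=N^{-(2r-1)+o(1)}.$$
Together with the third step, this proves the lower bound. □

**Remark 4.4.** The fourth step applies to the uniform product measure as well, so the rate $2/p-1$ in Thms. 3.4 and 3.5 cannot be improved in general. Also, the lower bounds use only monotonicity and $\log b_j/\log j\to-r<-1$. Since (1.2) is continuous in $p$, Thm. 4.3 also holds for the model sequences $b_j=\theta j^{-r}$ of [18, Sec. 4], with $1/p$ replaced by $r$.

## 5 Randomized quadrature

Let $X=\mathbb R$. A *random quadrature* has random nodes and weights, whose law does not depend on the integrand. Let $e_N^{\rm ran}(\mu)$ be the infimum of
$$\sup_{u\in\mathcal H}\Big(\mathbb E\Big|\int_Uu\,\mathrm d\mu-Qu\Big|^2\Big)^{1/2}$$
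over all random quadratures whose expected number of nodes is at most $N$.

**Theorem 5.1.** *Under the assumptions of Thm. 3.4, $e_N^{\rm ran}(\mu)\le CN^{-\sigma-1/2}$. Under those of Thm. 3.5, the same holds with $\sigma=2/p-1$. In the setting of Thm. 4.3 with $a>0$,*
$$e_N^{\rm ran}(\mu)=N^{-\sigma^*(a)-1/2+o(1)}.$$

*Proof. 1st Step: One cell.* Write $u_\Gamma=\langle\theta,\varphi\rangle$, where
$$\theta:=(t_{\boldsymbol\nu}^{-1/2}u_{\boldsymbol\nu})_{\boldsymbol\nu\in\Gamma},\qquad\varphi(\boldsymbol x):=(t_{\boldsymbol\nu}^{1/2}\boldsymbol x^{\boldsymbol\nu})_{\boldsymbol\nu\in\Gamma}.$$
Both vectors have squared Euclidean norm at most $t:=t(\Gamma)$. With independent samples $\boldsymbol x_i$ from $\mu$, run the Widrow–Hoff iteration (see [3]):
$$\theta_0:=0,\qquad\epsilon_i:=u_\Gamma(\boldsymbol x_i)-\langle\theta_{i-1},\varphi(\boldsymbol x_i)\rangle,\qquad\theta_i:=\theta_{i-1}+\epsilon_i\varphi(\boldsymbol x_i)/t.$$
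Then $|\theta-\theta_i|^2\le|\theta-\theta_{i-1}|^2-\epsilon_i^2/t$, so $\sum_{i\le n}\epsilon_i^2\le t^2$. By independence and convexity, the mean $\bar\theta$ of $\theta_0,\dots,\theta_{n-1}$ satisfies
$$\mathbb E\|u_\Gamma-\langle\bar\theta,\varphi\rangle\|_{L^2(\mu)}^2\le t^2/n.$$
Use $\langle\bar\theta,\varphi\rangle$ as a control variate for $n$ fresh samples. This gives an unbiased random quadrature for $u_\Gamma$ with at most $2n$ nodes and variance at most $t^2/n^2$.

*2nd Step: Upper bounds.* After the reduction of Lemma 3.1, the proofs of Thms. 3.4 and 3.5 establish (3.1). Take $T_\Gamma$ and $\zeta_\Gamma$ from the proof of Prop. 3.2, and treat the cells independently.

- If $\zeta_\Gamma\ge|\Gamma|$, integrate $u_\Gamma$ exactly.
- If $1\le\zeta_\Gamma<|\Gamma|$, use the first step with $n=\lfloor\zeta_\Gamma\rfloor$.
- If $\zeta_\Gamma<1$, then with probability $\zeta_\Gamma$ use $\zeta_\Gamma^{-1}$ times a one-point rule, and otherwise use zero. The one-point rule is the exact one if $|\Gamma|=1$, and a single sample from $\mu$ otherwise.

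Each estimator is unbiased with variance at most $4T_\Gamma^2\zeta_\Gamma^{-2\sigma-1}$. Since $2-s(2\sigma+1)=s$, the variances sum to at most $4\Sigma^{2\sigma+2}N^{-2\sigma-1}$. Almost surely only finitely many values of the $u_\Gamma$ are used. We replace them by divided differences, choosing the step for each realization so that the additional error is at most $N^{-\sigma-1/2}$. The expected number of nodes is at most $2\sum_\Gamma c(\Gamma)\zeta_\Gamma=2N$.

*3rd Step: Lower bounds.* A random quadrature with at most $N$ expected nodes has at most $2N$ nodes with probability at least $1/2$. Take the first $\ell$ with $N_\ell\ge2N$. Average the squared error over the integrands $\chi\sum_S\pm\boldsymbol y^S$ with independent uniform signs. By (4.3) and (4.5),
$$e_N^{\rm ran}(\mu)^2\ge\chi^2\omega^2M/8=N^{-2(r+a(r-1))+o(1)}.$$

Next, average over the integrands $(b_{4N}/D)^2\sum_{i,j\le4N}\pm y_iy_j$, which belong to $\mathcal H$ by (4.4). If $Q$ has at most $2N$ nodes, the matrix $(Q(y_iy_j))_{i,j\le4N}$ has rank at most $2N$. Its squared Frobenius distance from $\frac13\mathrm{Id}$ is then at least $2N/9$. Hence
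$$e_N^{\rm ran}(\mu)^2\ge(b_{4N}/D)^4N/9=N^{-2(2r-1/2)+o(1)}.\qquad\square$$

## 6 Conclusions and Generalizations

The doubled rate of [18] does not require independent parameters. It persists for dependence of finite range, for functions of $\rho$-mixing Markov chains, and for mixing of order $\exp(-ck^a)$ with $a>(2-p)/(2-2p)$. Below this threshold, the best rate that can be guaranteed falls linearly with $a$, down to the value $1/p-1/2$ which is available for every measure. The threshold exceeds one for all $p\in(0,1)$, so exponential mixing alone never guarantees the doubled rate.

Our upper bounds concern the number of function values only. The quadratures depend on $\mu$, some of their nodes are selected by an averaging argument, and the divided differences can produce large weights. We do not claim a bound on the arithmetic cost comparable to [18, Cor. 3.13].

The lower bounds concern the whole class $\mathcal H$, and the solutions of a particular parametric equation may admit higher rates. We have not determined the factor $N^{o(1)}$ in Thm. 4.3, nor whether the rate $\sigma^*(a)$ itself is attained for $0<a\le(2-p)/(2-2p)$.

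## References

[1] N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.*, 11(4):244–249, 1971.

[2] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.*, 2:107–144, 2005.

[3] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Netw.*, 7(3):604–619, 1996.

[4] A. Chkifa, A. Cohen, and C. Schwab. Breaking the curse of dimensionality in sparse polynomial approximation of parametric PDEs. *J. Math. Pures Appl.*, 103(2):400–428, 2015.

[5] A. Cohen, R. DeVore, and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Anal. Appl.*, 9(1):11–47, 2011.

[6] J. Dick, Q. T. Le Gia, and C. Schwab. Higher order quasi-Monte Carlo integration for holomorphic, parametric operator equations. arXiv:1409.2180.

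[7] D. Dũng, V. K. Nguyen, D. T. Pham, and C. Schwab. Approximation of PDE solution manifolds: Sparse-grid interpolation and quadrature. arXiv:2601.22825, 2026.

[8] D. Dũng, V. K. Nguyen, C. Schwab, and J. Zech. Analyticity and sparsity in uncertainty quantification for PDEs with Gaussian random field inputs. arXiv:2201.01912.

[9] S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. *Adv. Neural Inf. Process. Syst.*, 35, 2022.

[10] C. Hofer-Temmel. Shearer's point process, the hard-sphere model, and a continuum Lovász local lemma. *Adv. Appl. Probab.*, 49(1):1–23, 2017.

[11] I. A. Ibragimov and Yu. V. Linnik. *Independent and stationary sequences of random variables*. Wolters-Noordhoff, Groningen, 1971.

[12] J. D. Jakeman, F. Franzelin, A. Narayan, M. Eldred, and D. Pflüger. Polynomial chaos expansions for dependent random variables. *Comput. Methods Appl. Mech. Engrg.*, 351:643–666, 2019.

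[13] C. Schillings and C. Schwab. Sparse, adaptive Smolyak quadratures for Bayesian inverse problems. *Inverse Problems*, 29(6):065011, 2013.

[14] J. B. Shearer. On a problem of Spencer. *Combinatorica*, 5(3):241–245, 1985.

[15] A. H. Stroud. *Approximate calculation of multiple integrals*. Prentice-Hall, 1971.

[16] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

[17] J. Zech and Y. Marzouk. Sparse approximation of triangular transports, Part II: The infinite-dimensional case. *Constr. Approx.*, 55:987–1036, 2022.

[18] J. Zech and C. Schwab. Convergence rates of high dimensional Smolyak quadrature. Research Report 2017-27, Seminar for Applied Mathematics, ETH Zürich, 2017. Revised version in *ESAIM Math. Model. Numer. Anal.*, 54(4):1259–1307, 2020. Statement numbers refer to the report.
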